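# Causal Constraints Remember the Dynamics: Identifying Generic Sparse Networks from One Decision Boundary

Claude

*Autonomous unpublished manuscript*

## Abstract

A Causal Constraints Model (CCM) records how the equilibria of a dynamical system depend on initial conditions and interventions. We ask how much of the dynamics it retains. Suppose that for each initial condition we learn only whether one variable settles above a fixed level, and that the boundary between the two outcomes comes from a saddle or from an exponentially attracting manifold of fixed points. Consider a strongly connected network of $p\ge3$ variables in which some rate depends on two variables that are not tied by a linear conservation law. For Baire-generic rate functions we prove a dichotomy. Either the boundary is dictated by linear conservation laws, or it determines the direction of the vector field on an open part of the boundary, among all smooth systems whose terms involve at most $p-2$ variables each. The bound $p-2$ is sharp. For sufficiently sparse analytic systems, the second case determines the whole vector field up to a scalar multiplier. Under a stability condition, the observational equilibrium map then determines the equilibria under every perfect intervention.

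## 1 INTRODUCTION

Many systems are measured only after they have come to rest. Causal models of equilibria aim to predict the effects of interventions on such systems without describing their transients. For globally stable systems, Mooij et al. (2013) obtained a Structural Causal Model (SCM) by setting time derivatives to zero. Blom et al. (2019) showed that this can fail when the equilibrium depends on the initial condition. They introduced CCMs, proved that every dynamical system with unique global solutions has one, and built parsimonious CCMs from constants of motion.

We study the converse of their construction: what does the CCM tell us about the differential equations? The fixed point equations alone forget a great deal. Multiplying each time derivative by its own positive function changes no fixed point under any intervention. We show that dependence on initial conditions can restore this information. For generic sparse analytic networks, an arbitrarily small piece of the boundary between two outcomes determines the vector field up to a common multiplier. This requires a transversality condition, which always holds for the stable hypersurface of a saddle in a strongly connected network. Neither the network nor the form of its rate functions needs to be known. The initial values of all variables must be known.

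Later work on equilibrium models has mainly concerned expressiveness (Peters and Halpern, 2021) and graphical reasoning from given equations (Blom et al., 2021; Mooij, 2026). Identification from steady states has been studied for linear stochastic systems under interventions (Salehkaleybar, 2026) and for known coupling functions (Lampert et al., 2026). Other identifiability results assume that trajectories are observed (Casolo et al., 2025; Shumaylov et al., 2025). Crabtree et al. (2026) estimate basin boundaries from labelled initial conditions. We know of no earlier theorem that recovers a nonparametric vector field from such a boundary.

The closest work in method is that of Joly (2012), who proved generic observability properties of networks observed through the time course of one cell. Our Lemma 2(b) is a statement of that kind for curves without a time parameter. The main proof also uses perturbations that leave a trajectory unchanged, as in Franks (1971), a displacement integral of the type of Melnikov (1963), and a standard argument about characteristic varieties (Hotta et al., 2008, Chapter 2).

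### 1.1 DYNAMICAL SYSTEMS

Let $\mathcal I=\{1,\dots,p\}$ with $p\ge3$, and let $\mathcal X\subseteq\mathbb R^p$ be an open box. We consider smooth systems $\dot x=f(x)$ with flow $\varphi_t$. The *equilibrium map* is $X^*(e)=\lim_{t\to\infty}\varphi_t(e)$, defined where this limit exists in $\mathcal X$.

A perfect intervention $\mathrm{do}(I,\xi_I)$ replaces $f_i$ by $0$ and $e_i$ by $\xi_i$ for $i\in I$. The solutions of the CCM of a system are the equilibria of its intervened systems (Blom et al., 2019, Theorem 2). We compare these for every initial condition.

Fix a variable $o$ and a level $y$. The *decision set* is
$$\mathcal B=\{e: X^*(e)\text{ exists and }X^*_o(e)>y\}.$$

**Definition 1.** A smooth function has *order at most $n$* if all its mixed partial derivatives in $n+1$ distinct variables vanish. A vector field has order at most $n$ if each component does.

A sum of functions of at most $n$ variables each has order at most $n$. Differentiation and passing to a Taylor polynomial do not increase the order. The order of a product is at most the sum of the orders.

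### 1.2 NETWORKS

**Definition 2.** A *network* is a finite set $L$ of processes. Each process $l$ has

- a nonzero vector $N_l\in\mathbb R^p$,
- a nonempty set of arguments $A_l\subseteq\mathcal I$,
- a fixed smooth factor $u_l(x_{A_l})$.

We require that the matrix $N$ with columns $N_l$ has no zero row. Rate functions $\lambda=(\lambda_l)_{l\in L}$ define the system
$$f_\lambda(x)=\sum_{l\in L}N_l\,v_l(x),\qquad v_l(x)=u_l(x_{A_l})\,\lambda_l(x_{A_l}).$$

With $u_l=1$ this describes a reaction network with arbitrary kinetics. Other factors allow us to prescribe a manifold of fixed points. We write $\mathcal X^\circ$ for the set where all $u_l$ are nonzero. In a *graph network*, $N$ is the identity matrix and $A_i$ is the set of parents of $i$, which may include $i$.

The space $\Lambda$ of rate functions consists either of all smooth functions, with the compact-open $C^\infty$ topology, or of all real entire functions, with locally uniform convergence on complex space. Both are separable Fréchet spaces in which polynomials are dense. A property is *generic* if it holds outside a meagre subset of $\Lambda$.

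Process $l$ *changes* variable $i$ if $N_{il}\neq0$. A set $C\subseteq\mathcal I$ is *ancestral* if every process that changes a variable in $C$ has all its arguments in $C$. A process $k$ is *terminal* if $\mathcal I$ is the only ancestral set containing $A_k$. A terminal process therefore changes no variable in a proper ancestral set.

Let $\mathcal S$ be the span of all $N_l$, and $\mathcal S_*$ the span of the terminal ones. The network is *strongly connected* if its only ancestral sets are $\emptyset$ and $\mathcal I$. In that case all processes are terminal and $\mathcal S_*=\mathcal S$.

**Definition 3.** A network is *admissible* if some terminal process has two arguments whose rows in $N$ are linearly independent.

For example, a strongly connected graph network is admissible as soon as some variable has two parents.

## 2 THRESHOLD SURFACES

An equilibrium can depend on the initial condition discretely, through multistability, or continuously, through semistability. We treat both cases together.

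**Definition 4.** A fixed point $z$ of $f_\lambda$ is an *anchor* in either of the following cases.

- *Saddle.* The restriction of $Df_\lambda(z)$ to $\mathcal S$ has one simple positive eigenvalue, and its other eigenvalues have negative real part. Let $Z'$ be the manifold of nearby fixed points, one in each nearby coset of $\mathcal S$.
- *Semistable.* The set $Z=\{x:u_l(x)=0\text{ for all }l\}$ contains $z$ and is a $d$-dimensional manifold near $z$. The function $x_o|_Z$ has nonzero differential at $z$, we have $z_o=y$, and $Df_\lambda(z)$ has $p-d$ eigenvalues with negative real part. Let $Z'=Z\cap\{x_o=y\}$ near $z$.

In both cases the stable subspace $E^s$ of $Df_\lambda(z)$ satisfies $\dim Z'+\dim E^s=p-1$. The following form of the stable manifold theorem is proved in Supplement A.

**Lemma 1.** *The points near an anchor $z$ whose trajectories stay near $z$ and converge to a point of $Z'$ form a smooth hypersurface $\Sigma^{\rm loc}$, with tangent space $T_zZ'\oplus E^s$ at $z$. The field $f_\lambda$ is tangent to it. These trajectories depend continuously on their initial point, uniformly in $t\geq0$.*

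*The hypersurface persists under small changes of $\lambda$. For each $r$ it has a parametrization that is $C^r$ jointly in its parameters and in $\lambda\in C^{r+2}$ near $z$. For a semistable anchor, $X^*_o$ is a smooth submersion near $z$ and $\Sigma^{\rm loc}=\{X_o^*=y\}$.*

**Definition 5.** A *threshold surface* is a nonempty embedded hypersurface $\Sigma\subseteq\mathcal X^\circ$ without fixed points that some $\varphi_T$, $T\geq0$, maps onto an open subset of $\Sigma^{\rm loc}$ for an anchor. It is

- *kinetic* if $\mathcal S_*\not\subseteq T_x\Sigma$ for all $x\in\Sigma$;
- *visible* if $\Sigma=\partial\mathcal B\cap O$ for an open set $O$.

Threshold surfaces close to a semistable anchor are visible by Lemma 1. They are also visible close to a saddle whose two unstable branches end on opposite sides of the level $y$, at fixed points that are exponentially stable within their coset of $\mathcal S$.

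A decision set is invariant under the local flow of its system, and so is its boundary. Hence, if $\Sigma$ is visible in $O$, **every system with the same decision set in $O$ is tangent to $\Sigma$.**

**Proposition 1.** *In a strongly connected network, every threshold surface with a saddle anchor is kinetic. Any other threshold surface either contains a kinetic one, or is locally given by an equation in the linear conserved quantities $w\cdot x$, $w\in\mathcal S^\perp$. In the latter case every field with values in $\mathcal S$ is tangent to it.*

*Proof.* At a saddle, $\mathcal S$ contains the unstable eigenvector, which is not tangent to $\Sigma^{\rm loc}$. Thus $\mathcal S$ is not tangent near the limit of any trajectory on the surface. Since $D\varphi_t\,\mathcal S=\mathcal S$, the same holds along the whole trajectory.

In general, the points where $\mathcal S$ is not tangent form an open subset of $\Sigma$. If it is empty, $\Sigma$ is locally invariant under translations by $\mathcal S$. ∎

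**Example 1.** In the basic enzyme reaction of Blom et al. (2019), the substrate, enzyme and complex $(S,E,C)$ form a network with $\lambda_1=\lambda_2=1$ and
$$N_1=(-1,-1,1),\quad u_1=k_1SE-k_{-1}C-k_0,$$
$$N_2=(0,1,-1),\quad u_2=k_2C-k_0.$$
Since $E^*=e_0+c_0-k_0/k_2$, the threshold surfaces for $E$ lie in hyperplanes $E+C=\text{const}$. They are not kinetic.

**Example 2.** Let $p\ge6$ and $1<\beta<1/\cos(2\pi/p)$. Consider the graph network with $A_i=\{i-1,i\}$, indices modulo $p$, and $u_i=1$. It contains the switch
$$\dot x_i=\beta x_{i-1}-x_i-x_i^3.$$
The origin is a saddle anchor. Its unstable branches run along the diagonal to the exponentially stable points $\pm\sqrt{\beta-1}\,(1,\dots,1)$. This system and all nearby ones therefore have a visible kinetic threshold surface for the event $X_1^*>0$.

## 3 GENERIC NETWORKS

We now show that, for generic rates, the arguments of one terminal process distinguish the trajectories on a kinetic threshold surface. Throughout this section the network is admissible. Fix a process $k$ as in Definition 3, put $A=A_k$, and choose $j\in A$.

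For $c\in\mathbb R^L$ let $q_c=\sum_lc_lv_l$. Write $N_{i\cdot}$ for row $i$ of $N$. Let $\mathcal C$ be the finite set consisting of these rows and all nonzero vectors $N_{il}N_{j\cdot}-N_{jl}N_{i\cdot}$.

A point $x\in\mathcal X^\circ$ is *free* if $q_c(x)\ne0$ for all $c\in\mathcal C$. In particular, all components of $f$ are nonzero at a free point.

**Lemma 2.** *For generic $\lambda$, the field $f=f_\lambda$ has the following properties.*

*(a) Let $W$ be $f$ or one of the constant fields $N_{l'}$, viewed as a derivation. Let $x\in\mathcal X^\circ$ and $c\in\mathbb R^L$. If $(W^mq_c)(x)=0$ for all $m\geq0$, then $W_b(x)=0$ whenever $b\in A_l$ and $c_l\ne0$.*

*(b) Let $x(s)$ and $\tilde x(s)$ be arcs of trajectories on which $f_j\neq0$, parametrized over the same interval by their $j$-th coordinate. If the points $x(s)$ are free and $x_A(s)=\tilde x_A(s)$ for all $s$, then $x(s)=\tilde x(s)$ on a subinterval.*

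The proof is in Supplement B. For the rest of this section, $\lambda$ has both properties and $\Sigma$ is a kinetic threshold surface with a local normal field $\nu$.

**Lemma 3.** *Every nonempty open subset of $\Sigma$ contains a nonempty open subset $\Sigma_0$ of free points on which $\nu\cdot N_l\neq0$ for every process $l$.*

*Proof.* Shrink the given set until each of the functions $\nu\cdot N_l$ and $q_c$, $c\in\mathcal C$, vanishes either identically or nowhere. Call the result $\Sigma_0$. Let $L_1$ be the set of processes with $\nu\cdot N_l\neq0$. It contains a terminal process because $\Sigma$ is kinetic.

Suppose that $l'\notin L_1$. Small translations along $N_{l'}$ then preserve $\Sigma_0$ locally, together with its tangent spaces. Consequently,
$$\nu(x)\cdot f(x+tN_{l'})=0$$
for small $t$. Apply Lemma 2(a) with $c_l=\nu(x)\cdot N_l$. It shows that $l'$ changes no variable in $C=\bigcup_{l\in L_1}A_l$. Thus $C$ is ancestral. It contains the arguments of a terminal process, so $C=\mathcal I$. Every process changes some variable, and hence $L_1=L$.

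Next suppose that $q_c$ vanishes on $\Sigma_0$ for some $c\in\mathcal C$. Let $C'$ be the set of $i$ for which $f_i$ vanishes on $\Sigma_0$. Since $f$ is tangent to $\Sigma_0$, Lemma 2(a) with $W=f$ shows that $C'$ is nonempty. Applied to the rows $N_{i\cdot}$ with $i\in C'$, it shows that $C'$ is ancestral. Also $C'\neq\mathcal I$, because $\Sigma$ has no fixed points.

Take $i\in C'$. The function $f_i$ depends only on $x_{C'}$, and the terminal process $k$ changes none of these variables. So $f_i$ is constant along $N_k$. As $N_k$ is transversal to $\Sigma_0$, the function $f_i$ vanishes on a neighbourhood of $\Sigma_0$ in $\mathbb R^p$. Choose a process $l$ that changes $i$, and a process $l'$ that changes an argument of $l$. Lemma 2(a) with $W=N_{l'}$ now gives a contradiction. ∎

Shrink $\Sigma_0$ to a flow box with coordinates $(s,\omega)$, where $s=x_j$ and $\omega\in\mathbb R^{p-2}$ labels trajectories. We assume that $s$ increases with time; the other case is symmetric. Let $\Psi_s(\omega)\in\mathbb R^A$ be the $A$-coordinates of the point $(s,\omega)$.

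**Lemma 4.** *The following holds for all $x^0=(s_0,\omega_0)$ outside a meagre subset of $\Sigma_0$. Let $x^1=(s_1,\omega_0)$ with $s_1>s_0$, and let $K$ be the projection to $\mathbb R^A$ of the closure of the forward trajectory of $x^1$. Given finitely many vectors $w\in T_{x^0}\Sigma\setminus\mathbb Rf(x^0)$, there is $s_*\in(s_0,s_1)$ such that*
$$\Psi_{s_*}(\omega_0)\notin K,\qquad D\Psi_{s_*}(\omega_0)\,d\omega(w)\ne0\ \text{ for each of these }w.$$

*Proof.* For an interval $J$ of $s$-values with rational endpoints, put
$$H_J(\omega)=\bigcap_{s\in J}\ker D\Psi_s(\omega).$$
The set where $H_J=0$ is open. To see that it is dense, take any open set and a point in it where $\dim H_J$ is minimal. Near that point, $H_J$ is cut out by finitely many values of $s$ and is a smooth subbundle. If it were nonzero, a nonvanishing section would have an integral curve along which every $\Psi_s$, $s\in J$, is constant. Distinct arcs in the flow box would then have the same $A$-coordinates, contrary to Lemma 2(b).

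Choose $\omega_0$ with $H_J(\omega_0)=0$ for all $J$. Since $d\omega(w)\ne0$, the second requirement holds on a dense open set of values $s_*$.

The set of $s\in(s_0,s_1)$ with $\Psi_s(\omega_0)\in K$ is relatively closed. Suppose that it contains an interval. On the forward trajectory of $x^1$, the critical values of $x_j$ and its limiting value form a meagre set, by Sard's theorem and $\sigma$-compactness. The noncritical part of the trajectory is a countable union of compact arcs parametrized by $x_j$.

By Baire's theorem, one of these arcs has $A$-coordinates $\Psi_s(\omega_0)$ over an interval. Lemma 2(b) implies that the trajectory of $x^0$ visits some point twice. This is impossible for a nonconstant convergent trajectory. So the first requirement also holds on a dense open set. ∎

## 4 FROM THRESHOLD SURFACE TO VECTOR FIELD

Tangency to $\Sigma$ is a single linear equation for the $p$ components of a vector field. We prove that, for fields of order at most $p-2$, it leaves only one direction.

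### 4.1 THE TANGENCY EQUATIONS

Write $\Sigma$ locally as a graph $x_a=\psi(x')$, where $x'$ consists of the other coordinates, and take $\nu=dx_a-d\psi$. Let $E_m$ be the space of polynomial vector fields of degree at most $m$ and order at most $p-2$. For $x\in\Sigma$ define the linear map
$$T_m:\gamma\in E_m\longmapsto\text{the Taylor polynomial of degree $m$ of }(\nu\cdot\gamma)|_\Sigma\text{ at }x'.$$
It depends only on the derivatives of $\psi$ at $x'$ up to order $m+1$.

We call $\Sigma$ *$m$-rigid at $x$* if $\gamma(x)\in\mathbb Rf(x)$ for every $\gamma\in\ker T_m$. If $f$ itself has order at most $p-2$, then $m$-rigidity means that solving $T_m\gamma=0$ and evaluating at $x$ gives exactly the line $\mathbb Rf(x)$.

The next lemma lets us eliminate the unknown functions from the tangency equation. It is proved in Supplement C.

**Lemma 5.** *Let $a_1,\dots,a_M$ be formal power series in finitely many variables, and let $\tau_1,\dots,\tau_M$ be formal vector fields. There are $n\ge1$ and a differential operator with formal power series coefficients,*
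$$P=(\tau_1\cdots\tau_M)^n+(\text{terms with fewer than $nM$ derivatives}),$$
*such that $P(a_\alpha h)=0$ whenever $\tau_\alpha h=0$.*

### 4.2 RIGIDITY

**Theorem 1.** *Consider an admissible network on $p\geq3$ variables. For generic $\lambda$, every kinetic threshold surface $\Sigma$ of $f=f_\lambda$ has the following properties.*

*(i) Every smooth vector field $g$ of order at most $p-2$ that is defined near $\Sigma$ and tangent to $\Sigma$ satisfies $g(x)\in\mathbb Rf(x)$ for all $x\in\Sigma$.*

*(ii) At each point of a dense set of free points, $\Sigma$ is $m$-rigid for some $m$. This persists, with the same $m$, under small changes of the point and of $\lambda$.*

*Proof.* The degree-$m$ Taylor polynomial of a field $g$ as in (i) lies in $\ker T_m$. So (i) follows from (ii) by continuity. We prove (ii).

**Step 1: the generic set.** Pull back the surfaces of Lemma 1 by $\varphi_T$, for integers $T$ large enough that the trajectories concerned stay well inside the neighbourhood of the anchor from time $T$ on. This gives families of kinetic threshold surfaces
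$$x_a=\psi_\lambda(x'),\qquad(\lambda,x')\in\mathcal U\times V,$$
with $\mathcal U$ and $V$ open. Since $\Lambda\times\mathcal X$ is second countable, countably many neighbourhoods cover all pairs of rate functions and anchors. For each of these and each $T$, countably many such families cover the relevant pairs $(\lambda,x)$. It therefore suffices to treat one family.

Let $\mathcal O_m\subseteq\mathcal U\times V$ be the set of pairs near which both maps
$$T_m\qquad\text{and}\qquad\gamma\mapsto\big(T_m\gamma,\ \gamma(x)\wedge f_\lambda(x)\big)$$
have constant rank. Ranks are bounded and lower semicontinuous, so $\mathcal O_m$ is open and dense. Rigidity means that the two ranks agree. It is therefore an open condition on $\mathcal O_m$.

For each set in a countable base of $V$, the $\lambda$ whose section of $\mathcal O_m$ meets that set form a dense open subset of $\mathcal U$. Thus, for generic $\lambda\in\mathcal U$, Lemma 2 holds and the sections of all $\mathcal O_m$ are dense and open in $V$. Fix such a $\lambda$.

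Let $\dot T_m(\eta)$ be the derivative of $T_m$ along $\lambda+\theta\eta$ at $\theta=0$, with $x'$ fixed. At a point of $\mathcal O_m$ we have
$$\dot T_m(\eta)\,\ker T_m\subseteq\operatorname{im}T_m.\tag{1}$$
Indeed, for $\eta\in\Lambda$, constancy of the rank lets us extend any kernel element to a differentiable family of kernel elements. Differentiating gives (1). By Lemma 1, $\dot T_m(\eta)$ is continuous in $\eta\in C^\infty$. Polynomials are dense, so (1) holds for every smooth perturbation $\eta$ of the rate functions, even when $\Lambda$ consists of entire functions.

**Step 2: an equation satisfied by the image.** Inside any nonempty open subset of $\Sigma$, choose a flow box $\Sigma_0$ as in Section 3. Shrink it so that each $\nu_b$ vanishes identically or nowhere. Choose $x^0\in\Sigma_0$ that satisfies Lemma 4 and lies in the sections of all $\mathcal O_m$.

For each pair $b\neq b'$ define a vector field on $\Sigma_0$ by
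$$\tau_{bb'}=\begin{cases}\partial_b&\text{if }\nu_b=\nu_{b'}=0,\\ \nu_{b'}\partial_b-\nu_b\partial_{b'}&\text{otherwise.}\end{cases}$$
It is tangent to $\Sigma_0$ and annihilates every function that depends on neither $x_b$ nor $x_{b'}$. It has one or two nonzero components, whereas $f$ has $p\geq3$. So $\tau_{bb'}(x^0)\notin\mathbb Rf(x^0)$.

A polynomial of order at most $p-2$ is a sum of monomials that each omit two variables. For every polynomial field $\gamma$ of that order, $(\nu\cdot\gamma)|_\Sigma$ is therefore a sum of terms $\nu_ih$ with $\tau_{bb'}h=0$ for some pair $b,b'$.

Apply Lemma 5 to the Taylor series at $x^0$, with indices $\alpha=(i,b,b')$, coefficients $a_\alpha=\nu_i$ and fields $\tau_\alpha=\tau_{bb'}$. We obtain $P$ and $n$. Put $m=nM$. Then
$$(Ph)(x^0)=0\qquad\text{for all }h\in\operatorname{im}T_m.\tag{2}$$

We claim that $\Sigma$ is $m$-rigid at $x^0$. Suppose instead that $\gamma\in\ker T_m$ and $w=\gamma(x^0)\notin\mathbb Rf(x^0)$. The constant term of $T_m\gamma=0$ says that $w$ is tangent to $\Sigma$.

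**Step 3: bending the surface.** Apply Lemma 4 to $w$ and the vectors $\tau_\alpha(x^0)$, for some later point $x^1=(s_1,\omega_0)$ in the flow box. Choose $\zeta\in\mathbb R^A$ that is orthogonal to none of the resulting nonzero vectors. The linear forms
$$\ell_s=\zeta\cdot D\Psi_s(\omega_0)\,d\omega$$
on $T_{x^0}\Sigma$ are then nonzero on $w$ and on all $\tau_\alpha(x^0)$, for $s$ near $s_*$.

Let $\chi\geq0$ be a smooth bump function on $\mathbb R^A$ that is positive at $\Psi_{s_*}(\omega_0)$. Take its support small, disjoint from $K$, and contained in $\{s_0<x_j<s_1\}$. Perturb only $\lambda_k$, in the direction
$$\eta(x_A)=\chi(x_A)\,\big[\zeta\cdot\big(x_A-\Psi_{x_j}(\omega_0)\big)\big]^{m+1}.$$

The trajectory of $x^0$ is unchanged. Trajectories that start on $\Sigma$ near $x^1$ stay uniformly close to that of $x^1$. They avoid the support of the perturbation, as do their limits, and so they are unchanged too.

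It follows that the points near $x^0$ whose perturbed trajectories reach $\{s=s_1\}$ at a point of $\Sigma$ belong to the perturbed threshold surface. These points form a hypersurface, so they are exactly that surface near $x^0$.

In a tube around the arc from $x^0$ to $x^1$, choose a function $r$ that is constant along $f$, has $dr\ne0$, and vanishes exactly on $\Sigma_0$. Along the perturbed trajectories,
$$\frac{dr}{ds}=\theta\rho\,\eta+O(\theta^2),\qquad\rho=\frac{u_k\,dr(N_k)}{f_j}.$$
By Lemma 3, $\rho\ne0$ on the arc. We differentiate the condition that $r=0$ at $s=s_1$ with respect to $\theta$. This gives the first variation of the graph:
$$\dot\psi=-\frac1{\partial_ar}\int\rho(s,\omega)\,\eta(\Psi_s(\omega))\,ds.$$
Since
$$\eta(\Psi_s(\omega))=\chi(\Psi_s(\omega))\,\big[\zeta\cdot(\Psi_s(\omega)-\Psi_s(\omega_0))\big]^{m+1},$$
the Taylor series of $\dot\psi$ at $x^0$ has no terms of degree at most $m$. Its term of degree $m+1$ is
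$$\Delta=-\int\kappa(s)\,\ell_s^{\,m+1}\,ds,\qquad\kappa(s)=\frac{\rho(s,\omega_0)\,\chi(\Psi_s(\omega_0))}{\partial_ar(x^0)}.$$

**Step 4: the contradiction.** Differentiate
$$\gamma_a(x',\psi)-\sum_{i\neq a}\gamma_i(x',\psi)\,\partial_i\psi$$
with respect to $\theta$. Terms with a factor $\dot\psi$ have zero Taylor polynomial of degree $m$. Hence
$$\dot T_m(\eta)\gamma=-\partial_w\Delta=(m+1)\int\kappa(s)\,\ell_s(w)\,\ell_s^{\,m}\,ds.$$
This polynomial is homogeneous of degree $m$. When we apply $P$ and evaluate at $x^0$, only the principal part of $P$ contributes. Equations (1) and (2) give
$$0=(m+1)!\int\kappa(s)\,\ell_s(w)\prod_{\alpha=1}^M\ell_s\big(\tau_\alpha(x^0)\big)^n\,ds.$$
Every factor is nonzero at $s_*$. If the support of $\chi$ is small enough, the integrand does not change sign, so the integral is nonzero.

This contradiction proves that $\Sigma$ is $m$-rigid at $x^0$. Such points are dense, and Step 1 gives persistence. ∎

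### 4.3 SHARPNESS

**Remark 1.** The bound $p-2$ cannot be raised for any surface in Theorem 1. For $b\neq a$, the field $\partial_b+(\partial_b\psi)\,\partial_a$ is tangent to the graph $x_a=\psi(x')$ and has order at most $p-1$. It is not a multiple of $f$ at any free point.

**Example 3.** Genericity cannot be dropped. Take the ring of Example 2 with $u_i=x_{i-1}-x_i$. For positive $\lambda_i(x_{i-1},x_i)$ this is a consensus system, and $(y,\dots,y)$ is a semistable anchor. Its threshold surfaces are kinetic because $\mathcal S_*=\mathbb R^p$.

If all $\lambda_i=1$, they lie in the hyperplane $\sum_ix_i=py$, whatever the cyclic order of the variables. Theorem 1 shows that this ambiguity disappears for generic $\lambda$ when $p\geq4$.

## 5 FROM CCM TO ODE

We now pass from the surface to the whole state space, and from there to interventions.

### 5.1 CONSTANTS OF MOTION

The constants of motion in the enzyme and Lotka–Volterra examples of Blom et al. (2019) have order one. For generic rates, a kinetic threshold surface admits no description of that kind.

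**Corollary 1.** *In the setting of Theorem 1, let $\Phi$ be a smooth function of order at most $p-2$ that vanishes on $\Sigma$. Then all derivatives of $\Phi$ vanish on $\Sigma$. In particular, $\Sigma$ is not contained in a regular level set of a function of order at most $p-2$.*

*Proof.* Each field $(\partial_{b'}\Phi)\,\partial_b-(\partial_b\Phi)\,\partial_{b'}$ has order at most $p-2$ and is tangent to $\Sigma$. By Theorem 1 it is a multiple of $f$ on $\Sigma$. It has at most two nonzero components, so it vanishes at free points, which are dense. Thus all first derivatives of $\Phi$ vanish on $\Sigma$. They again have order at most $p-2$, and we can iterate. ∎

### 5.2 IDENTIFYING THE DYNAMICS

**Theorem 2.** *Consider an admissible network with analytic factors $u_l$ and at most $n\le p-2$ arguments per process. For generic entire rate functions $\lambda$ the following holds. Let $\Sigma$ be a kinetic threshold surface of $f=f_\lambda$. Let $g$ be an analytic vector field on $\mathcal X$, of order at most $p-2-n$, that is tangent to $\Sigma$. Then:*

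*(i) $g=\mu f$ on $\{f\neq0\}$ for an analytic function $\mu$.*

*(ii) If the network is a graph network, and for each variable at least two components of $g$ do not depend on it, then $\mu$ is constant.*

*Both conclusions persist for all rate functions near $\lambda$, with $\Sigma$ replaced by its continuation. In particular, they hold for some polynomial rate functions arbitrarily close to $\lambda$.*

*Proof.* The analytic functions $g_if_{i'}-g_{i'}f_i$ have order at most $p-2$. They vanish on $\Sigma$ by Theorem 1, and to infinite order by Corollary 1. Hence they vanish on $\mathcal X$, which proves (i).

For (ii), let $i\neq i'$ and $b\in A_i\cup A_{i'}$. At a fixed point of evaluation in $\mathcal X^\circ$, the expression
$$f_{i'}\,\partial_bf_i-f_i\,\partial_bf_{i'}\tag{3}$$
is a nonzero polynomial in the values and first derivatives of $\lambda$. For $\lambda$ in a dense open set, none of the analytic functions (3) is therefore identically zero.

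If $g=0$ there is nothing to prove. Otherwise take a box on which $\mu$ and all $f_i$ are nonzero. Given $b$, choose $i\neq i'$ such that $g_i$ and $g_{i'}$ do not depend on $x_b$. Then neither does $f_i/f_{i'}=g_i/g_{i'}$, so (3) vanishes identically and $b\notin A_i\cup A_{i'}$. Hence $\mu=g_i/f_i$ does not depend on $x_b$. As $b$ was arbitrary, $\mu$ is constant on the box. By analyticity, $g$ is that constant multiple of $f$ everywhere.

These arguments, including that of Corollary 1, need only a nonempty open set of free rigid points on $\Sigma$ and the nonvanishing of (3). Both conditions are open in $\lambda$, the first by Theorem 1(ii). ∎

No network is prescribed for $g$. In case (ii), any $g\ne0$ has the same dependency graph as $f$, and the same mechanisms up to the unit and direction of time.

**Example 2 (continued).** Take generic entire rates near those of the switch. Consider an analytic system with at most $p-4$ parents and at most $p-2$ children per variable, counting self-loops. Suppose that it has the same decision set as $f$ near one point of the visible threshold surface. By Theorem 2 it equals $\mu f$ for a constant $\mu$.

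Moreover $\mu\neq0$. Otherwise that piece of the surface would lie in $\{x_1=0\}$, forcing $f_1=0$ on it, contrary to Lemma 3. Thus a single yes/no outcome, known on an arbitrarily small open set of initial conditions around that point, identifies the graph and all $p$ mechanisms up to a common constant.

### 5.3 IDENTIFYING THE CAUSAL SEMANTICS

**Corollary 2.** *Let $f$ be a generic system as in Theorem 2 with a visible kinetic threshold surface. Suppose that each connected component of $\{f\neq0\}$ contains a trajectory that converges to a Lyapunov stable fixed point. Let $g$ be any analytic system on $\mathcal X$ of order at most $p-2-n$ with the same observational equilibrium map as $f$.*

*Then, for every perfect intervention and every initial condition, either both systems converge to the same equilibrium or neither converges. Their CCMs thus have the same solutions under all interventions.*

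*Proof.* The decision sets agree, so $g$ is tangent to the surface. By Theorem 2, $g=\mu f$ on $\{f\ne0\}$. The fixed points of a system are exactly the solutions of $X^*(x)=x$. So $f$ and $g$ have the same fixed points, and $\mu$ has no zeros.

Suppose that $\mu<0$ on a component. Take a point $x$ in it whose $f$-trajectory converges to a Lyapunov stable point $z$. Its $g$-trajectory also converges to $z$, and traces the backward $f$-trajectory of $x$. Then $f$-trajectories starting arbitrarily close to $z$ reach $x\neq z$, contradicting stability. Hence $\mu>0$.

An intervention sets the same components of $f$ and $g$ to zero. The intervened fields therefore have the same fixed points and differ elsewhere by a positive factor. Their oriented orbits coincide, and so do the limits of these orbits in $\mathcal X$. ∎

## 6 CONCLUSION

For generic admissible strongly connected networks, threshold surfaces behave in two very different ways. A surface dictated by linear conservation laws, as in the basic enzyme reaction, is tangent to the dynamics whatever the rates. Any other threshold surface determines a sufficiently sparse analytic system up to a scalar multiplier. In this second case, under the visibility and stability conditions of Corollary 2, a complete CCM discards only the time parametrization, and its observational part already determines all its interventional parts.

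These are identifiability results for exact data in which the initial values of all variables are known. Genericity refers to a space of rate functions, so the results do not settle a particular parametric family such as mass-action kinetics. We also give no bound on the number $m$ of derivatives needed. Such a bound, together with stability estimates for the linear system $T_m\gamma=0$, would be a first step towards causal discovery from finitely many labelled initial conditions.

# Supplementary Material

## A Persistence of threshold surfaces

We prove Lemma 1 by the implicit function method, as in Irwin (1970).

Parametrize $Z'$ by $z_\lambda(b)$. For a saddle this parametrization comes from the implicit function theorem on cosets of $\mathcal S$. For a semistable anchor it does not depend on $\lambda$.

Let $J=Df(z)$ and let $\Pi$ be the spectral projection onto $E^s$. Choose $\alpha>0$ such that all stable eigenvalues have real part below $-\alpha$. Let $C_\alpha$ be the space of continuous curves on $[0,\infty)$ with finite norm $\sup_te^{\alpha t}|w(t)|$. Let $C^1_\alpha$ consist of those whose derivative also lies in $C_\alpha$. Consider the equations
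$$\dot w-f_\lambda(z_\lambda(b)+w)=0,\qquad\Pi w(0)=\xi\in E^s.$$
Since
$$f_\lambda(z_\lambda(b)+w)=\Big(\int_0^1Df_\lambda(z_\lambda(b)+\sigma w)\,d\sigma\Big)w,$$
the left-hand sides define a $C^r$ map into $C_\alpha\times E^s$ when $w\in C_\alpha^1$ and $\lambda\in C^{r+2}$.

The linearization in $w$ is $w\mapsto(\dot w-Jw,\Pi w(0))$. It is an isomorphism: one integrates the stable component forward from $0$ and the remaining component backward from $\infty$. The implicit function theorem gives a unique small solution $w(b,\xi,\lambda)$. This solution is $C^r$ wherever the linearization remains invertible, so one neighbourhood serves for all $r$.

The map $(b,\xi)\mapsto z_\lambda(b)+w(0)$ is a local embedding, with tangent space $T_zZ'\oplus E^s$ at $z$. Time shifts of small solutions are small solutions, so $f_\lambda$ is tangent to its image. Continuity in $C_\alpha$ gives the uniform continuity of trajectories.

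For a saddle, the image is the union of the local stable manifolds of the hyperbolic points $z_\lambda(b)$ within their cosets. By the stable manifold theorem it contains every trajectory that stays nearby and converges to $Z'$.

For a semistable anchor, repeat the construction with $Z$ in place of $Z'$. The resulting map is a local diffeomorphism. In its coordinates, $X^*$ is the projection $(b,\xi)\mapsto z(b)$. This gives the remaining assertions. ∎

## B Generic properties

We use the following form of parametric transversality.

**Lemma 6.** *Let $\mathcal W\subseteq\Lambda\times\mathbb R^n$ be open. Let $\Phi:\mathcal W\to\mathbb R^{n+1}$ be such that $\Phi(\lambda,w)$ is a smooth function of $w$ and of finitely many derivatives of $\lambda$ at points depending smoothly on $w$. Suppose that at every point of $\mathcal W$ there are directions $\eta_0,\dots,\eta_n\in\Lambda$ in which the derivatives of $\Phi$ are linearly independent. Then, for generic $\lambda$, the function $\Phi(\lambda,\cdot)$ has no zero.*

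*Proof.* Cover $\mathcal W$ by countably many neighbourhoods $\mathcal U\times Q$, with $\mathcal U$ open and $Q$ compact, on each of which the same directions work. The set of $\lambda\in\mathcal U$ with a zero in $Q$ is closed in $\mathcal U$.

For any $\lambda\in\mathcal U$, the zeros of $(\theta,w)\mapsto\Phi(\lambda+\sum_m\theta_m\eta_m,w)$ near $\{0\}\times Q$ form a manifold of dimension $n$. Its projection to $\theta\in\mathbb R^{n+1}$ has measure zero. So the closed set has empty interior. ∎

### B.1 Proof of Lemma 2(a)

Fix the choice of $W$, a process $l$ and an index $b\in A_l$. Work on the open set of triples $(\lambda,x,c)$ with $x\in\mathcal X^\circ$, $c_l\ne0$ and $W_b(x)\ne0$. Define
$$\Phi_m=(W^mq_c)(x),\qquad0\le m\le p+|L|.$$

At a point $x^0$, perturb $\lambda_l$ by $\eta_m=(x_b-x^0_b)^m$. This leaves $\Phi_{m'}$ unchanged for $m'<m$. The derivative of $\Phi_m$ is
$$m!\,c_l\,u_l(x^0)\,W_b(x^0)^m\neq0.$$
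When $W=f$, the perturbation also changes $W$. That change is differentiated at most $m-1$ times, so it contributes nothing at $x^0$.

The matrix of derivatives is triangular and invertible. Lemma 6, applied to the finitely many choices of $W$, $l$ and $b$, proves the claim. ∎

### B.2 Proof of Lemma 2(b)

Fix $i\in\mathcal I$, a process $l$ and an index $b\in A_l$. Work on the open set of triples $(\lambda,x,\tilde x)$ for which $x$ is free and
$$f_j(\tilde x)\ne0,\qquad x_b\ne\tilde x_b,\qquad N_{il}f_j(x)-N_{jl}f_i(x)\ne0.$$
Put $W=f/f_j$ and define
$$\Phi_m=W^m(f_i/f_j)(x)-W^m(f_i/f_j)(\tilde x),\qquad0\le m\le2p.$$

At a pair $(x^0,\tilde x^0)$, choose a polynomial $\eta_m(x_b)$ whose $2p$-jet agrees with that of $(x_b-x_b^0)^m$ at $x_b^0$ and vanishes at $\tilde x_b^0$. Perturbing $\lambda_l$ by $\eta_m$ leaves $\Phi_{m'}$ unchanged for $m'<m$. The derivative of $\Phi_m$ is
$$m!\,\Big(\frac{f_b}{f_j}\Big)^m\,u_l\,\frac{N_{il}f_j-N_{jl}f_i}{f_j^2}\bigg|_{x^0}\neq0.$$
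By Lemma 6, for generic $\lambda$ the functions $\Phi_m$ have no common zero, for any choice of $i$, $l$ and $b$.

Now take two arcs as in the statement. Shrink the interval until each coordinate of the arcs agrees either identically or nowhere. Let $C\supseteq A$ be the set of coordinates that agree, and suppose that $C\ne\mathcal I$. Since $k$ is terminal, $C$ is not ancestral. So some process $l$ changes a variable in $C$ and has an argument $b\notin C$.

There is an index $i\in C$ with
$$N_{il}N_{j\cdot}-N_{jl}N_{i\cdot}\neq0.$$
If $N_{jl}=0$, take any $i\in C$ that $l$ changes. Otherwise take $i\in A$ whose row is not a multiple of row $j$, which is possible by admissibility.

Because $x(s)$ is free, $N_{il}f_j-N_{jl}f_i\neq0$ along it. The pair $(x(s),\tilde x(s))$ therefore lies in the open set above. Differentiating $x_i(s)=\tilde x_i(s)$ repeatedly shows that all $\Phi_m$ vanish there, a contradiction. Hence $C=\mathcal I$. ∎

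## C Eliminating the unknown functions

We prove Lemma 5. Let $R$ be the ring of formal power series and $\mathcal D$ the ring of differential operators over $R$. Let $\mathcal D_t$ consist of the operators with at most $t$ derivatives. The associated graded ring is a polynomial ring over $R$, and so it is Noetherian.

Consider the left module
$$\mathcal M=\bigoplus_{\alpha=1}^M\mathcal D/\mathcal D\tau_\alpha,$$
filtered by the images $F_t$ of $\mathcal D_t$ in each summand. Its associated graded module is finitely generated. Let $a=(a_1,\dots,a_M)\in F_0$, and give $\mathcal Da$ the induced filtration.

The graded module of $\mathcal Da$ is a submodule of that of $\mathcal M$, so it is finitely generated. Choose homogeneous generators represented by elements $Q_ia$, and choose $c\geq0$ with all $Q_i\in\mathcal D_c$. Subtracting leading terms and using induction on $t$ gives
$$\mathcal Da\cap F_t\subseteq\mathcal D_{t+c}\,a.\tag{4}$$

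Put $Q=\tau_1\cdots\tau_M$. For $H\in\mathcal D_t$ and any $\alpha$, the operators $QH$ and $\big(\prod_{\alpha'\ne\alpha}\tau_{\alpha'}\big)H\tau_\alpha$ differ by an element of $\mathcal D_{t+M-1}$. The second lies in $\mathcal D\tau_\alpha$. Therefore
$$QF_t\subseteq F_{t+M-1}.$$

Take $n=c+1$. By (4),
$$Q^na\in\mathcal Da\cap F_{n(M-1)}\subseteq\mathcal D_{nM-1}\,a.$$
So there is $Q'\in\mathcal D_{nM-1}$ such that $P=Q^n-Q'$ annihilates $a$. This means that the composition of $P$ with multiplication by $a_\alpha$ lies in $\mathcal D\tau_\alpha$ for every $\alpha$. Consequently $P(a_\alpha h)=0$ whenever $\tau_\alpha h=0$. ∎
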